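\documentclass[10pt,oneside,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[Retrieval and Legendre equivalence]{Retrieval as an obstruction to the Legendre equivalence of Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Genovese and Tantari showed that spherical and Gaussian layers of a rotation invariant Boltzmann machine are Legendre equivalent, whatever the sub-Gaussian law of the weights. We prove that pattern retrieval obstructs extensions of this theorem. Take any prior with bounded visible units, any positive load and any sub-Gaussian weights, and mix the weights with Gaussian noise. Outside a set of noise levels of Hausdorff dimension at most $1/2$, if the machine retrieves then its spherical and Gaussian hidden layers are inequivalent. We also bound the duality gap from below. By the same method, a centred sub-Gaussian product prior has the equivalence for all weight laws and all loads only if it is Gaussian. Finally, the Hopfield model has a first order retrieval transition at every load below $(\pi-2)^2/8\pi=0.0518\ldots$, for almost every small Gaussian smoothing of the binary patterns. Thermodynamic limits are taken along subsequences.
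\end{abstract}

\maketitle

\section{Introduction}

A restricted Boltzmann machine (RBM) couples a visible and a hidden layer through a matrix of weights. When the hidden units are Gaussian they can be integrated out, which leaves a Hopfield model whose patterns are the columns of the matrix. When they lie on a sphere one obtains a microcanonical version of the same system.

Genovese and Tantari \cite{GT} proved that these two free energies are Legendre transforms of each other if the visible layer is spherical, and obtained similar relations for regularised Gaussian layers. Their theorem holds for all sub-Gaussian weights, all temperatures and all positive loads. As they point out, the machines it covers are of no use as memories at high load.

We show that these two facts are linked. For bounded visible units, an equivalence valid for all weight laws forces the free energy to be independent of the weight law, so there is no retrieval phase. Among centred product priors, with or without a convex radial regularisation, only the Gaussian ones admit such an equivalence at all loads.

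\subsection{Set up}

There are $N$ visible units $x\in\R^N$, distributed a priori according to a probability measure $\mu_N$, and $M$ hidden units. The load is
\[
\lambda:=\lim_N M/N\in(0,\infty)\,.
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\sigma_m$ for the uniform probability on the unit sphere of $\R^m$, and $\gamma$ for the standard Gaussian law on $\R$.

For $\kappa\ge1$ let $\cP_\kappa$ be the set of laws of centred variables $\xi$ with unit variance and $Ee^{r\xi}\le e^{\kappa r^2/2}$ for all $r\in\R$. We equip $\cP:=\bigcup_\kappa\cP_\kappa$ with the Wasserstein distance $W_2$. The weights form an $N\times M$ matrix $\Xi$ with i.i.d.\ entries of law $P\in\cP$. For $t\ge0$ we denote by $P_t$ the law of
\[
e^{-t/2}\xi+\sqrt{1-e^{-t}}\,g\,,\qquad \xi\sim P,\ g\sim\gamma\ \text{independent}\,.
\]
This smoothing preserves $\cP_\kappa$, and $(P_t)_h=P_{t+h}$. For $\xi=\pm1$ it gives the family of weights studied in \cite{BGST}.

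Our standing assumption on the visible prior is the following.
\begin{itemize}
\item[\bf H)] There are $a>0$ and $K\ge1$ such that $\mu_N\big(e^{ax_i^2}\,\big|\,x_j,\ j\ne i\big)\le K$ almost surely, for all $N$ and $i$.
\end{itemize}
We shall use two classes of examples. A \emph{bounded prior} is any sequence $\mu_N$ supported in $[-L,L]^N$ with $L$ fixed. No independence or symmetry is required, and {\bf H)} holds for every $a$. A \emph{regularised product prior} has the form
\begin{equation}\label{eq:prod}
\mu_N(dx)\propto e^{-NV(|x|^2/N)}\nu^{\otimes N}(dx)\,,
\end{equation}
where $\nu$ is a sub-Gaussian law other than a point mass, and $V\in C^1([0,\infty))$ is convex and non-decreasing (possibly $V=0$). The conditional law of $x_i$ is then $\nu$ tilted by a non-increasing function of $x_i^2$. By Chebyshev's association inequality, {\bf H)} holds with $K=\int e^{ax^2}d\nu$ for $a$ small.

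The free energy with spherical hidden layer is
\begin{equation}\label{eq:F}
F_N(u,P):=\frac1NE\log\int\mu_N(dx)\sigma_M(d\omega)\,e^{\sqrt u\,(x,\Xi\omega)}\,,\qquad u\ge0\,,
\end{equation}
and $\langle\cdot\rangle$ denotes the Gibbs average. In terms of the inverse temperature and hidden radius of \cite{GT}, $u=\beta^2R^2M/(N+M)$. For a general prior $F_N$ need not converge. However, by Lemma \ref{lem:cont} every sequence of sizes has a subsequence along which $F_N(u,P)$ converges for all $u$ and $P$. \emph{We fix any such subsequence, take all limits along it, and call the limit $F(u,P)$.} Exceptional sets below may depend on this choice.

Replacing $\sqrt u\,\omega$ by a centred Gaussian vector of covariance $\theta\mathbb I/N$ gives the Hopfield model at inverse temperature $\theta$,
\[
G_N(\theta,P):=\frac1NE\log\int\mu_N(dx)\,e^{\frac{\theta}{2N}|\Xi^Tx|^2}\,.
\]
Slicing the Gaussian measure into spheres leads to the definition
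\begin{equation}\label{eq:forward}
G(\theta,P):=\sup_{u>0}\big(F(u,P)-J_\theta(u)\big)\,,\qquad J_\theta(u):=\frac u{2\theta}-\frac\lambda2\log\frac u{\lambda\theta}-\frac\lambda2\,.
\end{equation}
For bounded priors $G=\lim_NG_N$ (Lemma \ref{lem:laplace}). We say that the \emph{Legendre equivalence holds for $P$} if the dual relation of \cite[Theorem 1.1 ii)]{GT} is valid, that is
\begin{equation}\label{eq:dual}
F(u,P)=\inf_{\theta>0}\big(G(\theta,P)+J_\theta(u)\big)
\end{equation}
for all $u>0$. Set $s(u,P):=F(u,P)+\frac\lambda2\log u$ and let $\hat s(\cdot,P)$ be its concave envelope on $(0,\infty)$. Since $F\ge0$, every affine majorant of $s$ has a positive slope $1/2\theta$. Hence the right side of \eqref{eq:dual} exceeds the left one by exactly $\hat s-s$. We define the \emph{duality gap}
\[
\Gamma(P):=\sup_{u>0}\big(\hat s(u,P)-s(u,P)\big)\,.
\]
The equivalence holds if and only if $\Gamma(P)=0$. If $\Gamma(P)>0$ then $s$ is not concave, and no other function of $\theta$ can replace $G$ in \eqref{eq:dual}.

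Finally, we say that $P$ \emph{retrieves at $u$} if $F(u,P)>F(u,\gamma)$, and that $P$ \emph{retrieves} if this happens for some $u$. The name is justified by Theorem \ref{th:main} i): in this case the hidden unit attached to one of the patterns carries a positive fraction of the norm of the whole layer.

\subsection{Main results and organisation of the paper}

The mechanism is the following. Suppose that a few hidden units take macroscopic values $v$. They pay an entropy of order $\lambda|v|^2$, while their gain over Gaussian weights is at most of order $|v|^3$. So a useful condensate cannot be small.

Now smooth the weights. The Gaussian part of the field produced by the condensate could be produced at least as well by the other hidden units, at a lower entropic cost. Therefore the advantage $F(u,P_t)-F(u,\gamma)$ decreases in $t$ at a rate bounded away from zero, until it vanishes. For most $t$, a function which reaches zero transversally in $t$ does so also in $u$. This creates a convex corner, which a concave function cannot have.

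\begin{theorem}\label{th:main}
Assume {\bf H)}. Let $\lambda>0$, $\kappa\ge1$ and $0<U\le a/3\kappa$. There are $c,C,\eta>0$, depending only on $\lambda,\kappa,U,a,K$, such that for every $P\in\cP_\kappa$ there is a Lipschitz function $\tau:[0,U]\to[0,\infty)$, vanishing near $0$, with the following properties.
\begin{itemize}
\item[i)] For $u\le U$,
\[
F(u,P_t)=F(u,\gamma)\ \text{ if }t\ge\tau(u)\,,\qquad F(u,P_t)\ge F(u,\gamma)+c(\tau(u)-t)\ \text{ if }t<\tau(u)\,.
\]
In the machine with weights $P_t$, we have $E\langle1_{\{\|\omega\|_\infty>\eta\}}\rangle\to1$ if $t<\tau(u)$, and $E\langle\|\omega\|_\infty\rangle\to0$ if $t>\tau(u)$.
\item[ii)] For almost every $t>0$ the set $\tau^{-1}(t)$ is finite. At each of its points $\partial_u^+F(u,P_t)>\partial_u^-F(u,P_t)$, and \eqref{eq:dual} fails for $P_t$.
\item[iii)] Let $T:=\max\tau$, so that $P_t$ retrieves at some $u\le U$ if and only if $t<T$. For every $\e\in(0,1]$,
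\[
\Gamma(P_t)>\e\quad\text{for all }t\in[0,T)\text{ outside at most }C\e^{-1/2}\text{ intervals of length }\e\,.
\]
\end{itemize}
\end{theorem}

For bounded priors there is no restriction on $U$, and we obtain the following.

\begin{corollary}\label{cor:bounded}
Fix a bounded prior and a load $\lambda>0$.
\begin{itemize}
\item[i)] For every $P\in\cP$, the set of $t$ such that $P_t$ retrieves and $\Gamma(P_t)=0$ has Hausdorff dimension at most $1/2$.
\item[ii)] The set $\{\Gamma>0\}$ is open in $\cP$, and its closure contains every law which retrieves.
\item[iii)] The Legendre equivalence holds for all $P\in\cP$ if and only if it holds for $\gamma$ and $F(\cdot,P)$ does not depend on $P$.
\end{itemize}
\end{corollary}

The next theorem shows that the Gaussian factor in the priors of \cite{GT} cannot be replaced by any other sub-Gaussian law, even if the weights are almost Gaussian.

\begin{theorem}\label{th:rigid}
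Let $\mu_N$ be as in \eqref{eq:prod} with $\nu$ not Gaussian, and let $\delta\in(0,1)$, $n\ge2$. There is $\lambda_0>0$ such that, at every load $\lambda<\lambda_0$, the Legendre equivalence fails
\begin{itemize}
\item[i)] for some $P\in\cP$ with $|dP/d\gamma-1|\le\delta$ and the same first $n$ moments as $\gamma$;
\item[ii)] for some finitely supported $P\in\cP$.
\end{itemize}
For centred $\nu$, the equivalence holds for all $P\in\cP$ and all $\lambda>0$ if and only if $\nu$ is Gaussian.
\end{theorem}

In the Hopfield model the same mechanism produces a latent heat.

\begin{theorem}\label{th:hop}
Fix a bounded prior, $\lambda>0$ and $P\in\cP$. For almost every $t>0$ the following holds.
\begin{itemize}
\item[i)] The retrieval phase $\{\theta>0:G(\theta,P_t)>G(\theta,\gamma)\}$ has a locally finite boundary in $(0,\infty)$, and $G(\cdot,P_t)$ is not differentiable at any boundary point.
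\item[ii)] If $\mu_N$ is uniform on $\{-1,1\}^N$ and
\begin{equation}\label{eq:cond}
\Big(\int|\xi|\,P_t(d\xi)\Big)^2>\frac2\pi+\sqrt{\frac{8\lambda}\pi}\,,
\end{equation}
then this boundary is not empty and $\Gamma(P_t)>0$.
\end{itemize}
If $P$ is uniform on $\{-1,1\}$, then \eqref{eq:cond} holds for all small $t$ as soon as $\lambda<(\pi-2)^2/8\pi=0.0518\ldots$
\end{theorem}

These statements are generic in the weights. They do not decide whether one prescribed law, such as $\pm1$ weights with $t=0$, is exceptional.

Section \ref{sec:free} proves the comparison of free energies under smoothing. Section \ref{sec:legendre} derives the results above from it.

\subsection{Related literature}

The Legendre duality of spherical and Gaussian models was proved in \cite{GT15} for the Sherrington--Kirkpatrick energy and in \cite{GT} for Boltzmann machines. The doubly spherical free energy was also computed in \cite{BL}. The general link between inequivalent ensembles, non-concave entropies and first order transitions is classical, see \cite{EHT}.

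The replica analysis of \cite{AGS} predicts that the Hopfield model has an equilibrium retrieval phase at loads below about $0.05$, entered through a first order transition. It was extended to smoothed weights and other priors in \cite{BGST}. Rigorous descriptions of the retrieval states at small load are in \cite{BG,Tal}.

Recently the free energy of non-convex multi-species spherical models was identified in \cite{CM}. That of the Hopfield model was obtained in \cite{CCM} for Gaussian patterns and in \cite{ABCHIM} for binary ones; see also \cite{BD} for the existence of the limit. As far as we know, these works do not determine the order of the retrieval transition, nor the validity of \eqref{eq:dual} for non-Gaussian weights. We use no Parisi-type formula, which is why the visible prior can be arbitrary within {\bf H)}.

Several tools are borrowed. Retaining finitely many patterns and replacing the others by Gaussian ones is the reduction used in \cite{ABCHIM,BD}; Lemma \ref{lem:red} is a version of it for our priors. It rests on Lindeberg's method \cite{Chat} and on the martingale approach to self-averaging \cite{ST}. The ground state bound used for \eqref{eq:cond} is the Chevet--Gordon inequality \cite{Gor}, applied to the Hopfield model in \cite{Sto}. The new step is the strict monotonicity in Theorem \ref{th:smooth}, together with its use to produce corners.

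\section{Free energy under Gaussian smoothing of the weights}\label{sec:free}

In this section $\lambda,\kappa,U$ are as in Theorem \ref{th:main}. Constants denoted by $C$ may change from line to line. For an interval $A\subset[0,1]$, let $F_N(u,P;A)$ be defined as in \eqref{eq:F} with the integral restricted to $\{\|\omega\|_\infty\in A\}$. Our goal is the following.

\begin{theorem}\label{th:smooth}
There is $C_0=C_0(\kappa,U,K)$ such that for all $P\in\cP_\kappa$, $u\le U$ and $h\ge0$
\begin{align}
F(u,P)&\ge F(u,\gamma)\,,\label{eq:A}\\
\limsup_NF_N(u,P;[0,\eta])&\le F(u,\gamma)&&\text{if }0<\eta\le1,\ \ C_0u^{3/2}\eta\le\lambda/2\,,\label{eq:B}\\
\limsup_NF_N(u,P_h;(\eta,1])&\le F(u,P)-\frac\lambda2\eta^2(1-e^{-h})&&\text{if }0<\eta<1\,.\label{eq:C}
\end{align}
\end{theorem}

We need two standard facts on an $N\times m$ matrix $W$ with independent centred sub-Gaussian entries. First, $E\|W\|^p\le C(N+m)^{p/2}$, with $C$ depending on $p$ and on the sub-Gaussian constant \cite[Theorem 4.4.5]{Ver}. Second, if the entries are i.i.d.\ with variance $\varsigma^2$ and $m/N\to\lambda$, then $\|W\|/\sqrt N\to\varsigma(1+\sqrt\lambda)$ in probability \cite{YBK}, hence in $L^2$.

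For $z\in\R^N$ set
\[
\Lambda_N(z):=\log\int\mu_N(dx)e^{(x,z)}\,.
\]

\begin{lemma}\label{lem:cont}
There is $C=C(a,K)$ such that
\begin{equation}\label{eq:Lambda}
|\Lambda_N(z)|\le C(N+|z|^2)\,,\qquad|\Lambda_N(z)-\Lambda_N(z')|\le C(\sqrt N+|z|+|z'|)|z-z'|\,.
\end{equation}
Every sequence of sizes has a subsequence along which $F_N$ converges on $[0,\infty)\times\cP$. For $u,u'$ in a bounded set, the limit satisfies
\begin{equation}\label{eq:Lip}
|F(u,P)-F(u',P')|\le C\big(|\sqrt u-\sqrt{u'}|+W_2(P,P')\big)\,,
\end{equation}
with $C$ depending only on that set and on $\lambda,a,K$. Moreover $F(u,P)$ is a non-negative, non-decreasing, convex function of $\sqrt u$.
\end{lemma}

\begin{proof}
Integrating one coordinate at a time, {\bf H)} gives $\int e^{a|x|^2}d\mu_N\le K^N$. Since $(x,z)\le a|x|^2+|z|^2/4a$, we get $\Lambda_N(z)\le N\log K+|z|^2/4a$. By convexity $\Lambda_N(z)\ge-\Lambda_N(-z)$, so the first bound in \eqref{eq:Lambda} holds. A convex function bounded by $B$ in absolute value on a ball of radius $2r$ is $2B/r$-Lipschitz on the concentric ball of radius $r$. The choice $r=\sqrt N+|z|+|z'|$ gives the second bound.

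Couple the entries of $\Xi$ and $\Xi'$ independently and optimally for $W_2$. Then $\|\Xi-\Xi'\|/\sqrt N\to(1+\sqrt\lambda)W_2(P,P')$ in $L^2$. By \eqref{eq:Lambda}, $\limsup_N|F_N(u,P)-F_N(u',P')|$ is at most the right side of \eqref{eq:Lip}. A diagonal argument on a countable dense set yields the subsequence and \eqref{eq:Lip}. Finally, the logarithm of the partition function is convex and even in $\sqrt u$, and vanishes at $0$.
\end{proof}

For an $N\times m$ matrix $W$ and a non-zero finite measure $\pi$ on the unit sphere of $\R^m$, put
\[
Z(W,\pi):=\int\mu_N(dx)\pi(dy)\,e^{\sqrt u\,(x,Wy)}=\int\pi(dy)\,e^{\Lambda_N(\sqrt u\,Wy)}\,.
\]
If $u\le U$ and $\pi'$ is the image of $\pi$ under a map which moves points by at most $\delta$, then by \eqref{eq:Lambda}
\begin{equation}\label{eq:move}
|\log Z(W,\pi)-\log Z(W,\pi')|\le C\delta\,(N+\|W\|^2)\,.
\end{equation}

\begin{lemma}\label{lem:cavity}
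Let $u\le U$, and let $W$ have independent entries with laws in $\cP_\kappa$.
\begin{itemize}
\item[i)] For any $\pi_1,\dots,\pi_n$ and any $\vartheta\in(0,1]$,
\begin{equation}\label{eq:max}
E\max_{l\le n}\big|\log Z(W,\pi_l)-E\log Z(W,\pi_l)\big|\le\frac{\log2n}\vartheta+4K^2N\vartheta\,.
\end{equation}
In particular the left side is $o(N)$ if $n$ is at most polynomial in $N$.
\item[ii)] Let $W'$ be another such matrix, whose entries have the same laws as those of $W$ outside a set $J$ of columns. Then, with $C_0=C_0(\kappa,U,K)$,
\begin{equation}\label{eq:lind}
\big|E\log Z(W,\pi)-E\log Z(W',\pi)\big|\le C_0u^{3/2}N\sup_{y\in\supp\pi}\sum_{j\in J}|y_j|^3\,.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z_i$ and $\langle\cdot\rangle_i$ be the partition function and Gibbs average when row $i$ of $W$ is set to zero. Let $E_i$ be the expectation over that row. Under $\langle\cdot\rangle_i$, the law of $x_i$ given all the other variables is its conditional law under $\mu_N$, so {\bf H)} applies to it.

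i) Put $Y_i:=\log(Z/Z_i)=\log\langle e^{\sqrt u\,x_i(Wy)_i}\rangle_i$. By Jensen's inequality
\[
E_ie^{\pm Y_i}\le\big\langle E_ie^{\pm\sqrt u\,x_i(Wy)_i}\big\rangle_i\le\big\langle e^{\kappa ux_i^2/2}\big\rangle_i\le K\,.
\]
Let $\cF_i$ be generated by the first $i$ rows. As $Z_i$ does not depend on row $i$, the martingale increments of $\log Z$ are $d_i=E[Y_i|\cF_i]-E[Y_i|\cF_{i-1}]$. Hence $E[e^{|d_i|}|\cF_{i-1}]\le(2K)^2$. Expanding the exponential gives $E[e^{\pm\vartheta d_i}|\cF_{i-1}]\le1+4K^2\vartheta^2$. Therefore
\[
Ee^{\pm\vartheta(\log Z-E\log Z)}\le e^{4K^2N\vartheta^2}\,.
\]
Summing over $l$ and over the two signs, and using Jensen's inequality, we get \eqref{eq:max}. For the last claim take $\vartheta=N^{-1/2}$.

ii) We change the entries in the columns $J$ one at a time, completing each row before starting the next. Let $f$ be $\log Z$ as a function of the entry $(i,j)$, and expand $f$ to second order at $0$. The two laws have the same first two moments. So the change of $E\log Z$ is bounded by two remainders of the form
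\[
\frac12\int_0^1E\big[|\zeta|^3|f'''(r\zeta)|\big]dr\,,
\]
where $\zeta$ is the old or the new entry. Since $f'''$ is a third central moment, $|f'''|\le8u^{3/2}\langle|x_iy_j|^3\rangle$.

Let $\rho$ be the current row $i$, with $j$-th entry $r\zeta$. Using $1/\langle e^X\rangle_i\le\langle e^{-X}\rangle_i$ and a second replica $(x',y')$,
\[
\langle|x_iy_j|^3\rangle\le\big\langle|x_iy_j|^3e^{(\rho,b)}\big\rangle_i\,,\qquad b:=\sqrt u\,(x_iy-x_i'y')\,.
\]
By the Cauchy--Schwarz inequality,
\[
E_i\big[|\zeta|^3e^{(\rho,b)}\big]\le Ce^{\kappa|b|^2}\le Ce^{2\kappa U(x_i^2+x_i'^2)}\,.
\]
Since $3\kappa U\le a$, we can integrate $x_i$ and $x_i'$ by {\bf H)}. Each remainder is thus at most $Cu^{3/2}E\langle|y_j|^3\rangle_i$. The measure $\langle\cdot\rangle_i$ is the same for all steps in row $i$. Summing over $j\in J$ and then over $i$ gives \eqref{eq:lind}.
\end{proof}

With Gaussian weights, the uniform hidden prior has the largest free energy.

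\begin{lemma}\label{lem:rot}
Let $\mathbf G$ be an $N\times m$ standard Gaussian matrix, $z\in\R^N$ and $b\in\R$. Among probability measures $\pi$ on the unit sphere, $E\log\int\pi(dw)e^{\Lambda_N(z+b\mathbf Gw)}$ is maximal at $\pi=\sigma_m$.
\end{lemma}

\begin{proof}
Let $O$ be an independent Haar orthogonal matrix. Replace $\mathbf G$ by $\mathbf GO$, which has the same law, and move the expectation over $O$ inside the logarithm by Jensen's inequality.
\end{proof}

Next we isolate the condensed hidden units. For $v\in\R^k$ with $|v|<1$, let $\pi_{v,m}$ be the law of $(v,\sqrt{1-|v|^2}\,w)$ with $w\sim\sigma_m$. Let $W$ consist of $k$ columns with entries of law $P$ followed by $m$ standard Gaussian columns, all entries being independent. Define
\[
\Psi_m(v,P):=\frac1NE\log Z(W,\pi_{v,m})\,,\qquad\cE_m(v,P):=\Psi_m(v,P)+\frac\lambda2\log(1-|v|^2)\,.
\]
By \eqref{eq:Lambda}, $|\Psi_m|\le C$ whenever $k,m\le M$.

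\begin{lemma}\label{lem:red}
Fix $k\ge1$, $u\le U$, $P\in\cP_\kappa$ and an interval $A\subset[0,1]$ of positive length. With $v$ ranging in the open unit ball of $\R^k$,
\begin{align}
F_N(u,P;A)&\le\sup_{\|v\|_\infty\in A}\cE_{M-k}(v,P)+C_0u^{3/2}k^{-1/2}+o(1)\,,\label{eq:up}\\
F_N(u,P)&\ge\sup_v\cE_M(v,P)-o(1)\,.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Conditioning on the first $k$ coordinates gives
\begin{equation}\label{eq:slice}
\sigma_M=c_{M,k}\int_{|v|<1}(1-|v|^2)^{\frac{M-k-2}2}\,\pi_{v,M-k}\,dv\,,\qquad\log c_{M,k}=O(\log M)\,.
\end{equation}
Moreover $\pi_{v',m}$ is obtained from $\pi_{v,m}$ by moving points by at most $C|v-v'|^{1/2}$.

\emph{Upper bound.} Split $\{\|\omega\|_\infty\in A\}$ according to the positions of the $k$ coordinates of largest modulus. There are at most $M^k$ pieces, and their partition functions have the same law. By \eqref{eq:max} we may keep only the piece with positions $1,\dots,k$, at a cost $o(1)$.

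On this piece $\sum_{j>k}|\omega_j|^3\le k^{-1/2}$. By \eqref{eq:lind} we may make the last $M-k$ columns Gaussian, at a cost $C_0u^{3/2}k^{-1/2}$. We then drop every constraint except $\|v\|_\infty\in A$, where $v=(\omega_1,\dots,\omega_k)$.

Applying \eqref{eq:max} on a $1/N$-net of the unit ball of $\R^k$, together with \eqref{eq:move}, we find
\[
E\sup_v\Big|\frac1N\log Z(W,\pi_{v,M-k})-\Psi_{M-k}(v,P)\Big|\to0\,.
\]
Now \eqref{eq:slice} gives \eqref{eq:up} with $(M-k-2)/N$ in place of $\lambda$. As $\Psi_{M-k}$ is bounded, the supremum can be restricted to $|v|$ bounded away from $1$, so this replacement costs $o(1)$.

\emph{Lower bound.} Again we may take $|v|$ bounded away from $1$, and the errors below are uniform in such $v$. Consider the model defining $\Psi_M(v,P)$. The Gibbs law of $w$, averaged over the weights, is rotation invariant and hence equal to $\sigma_M$. The set $B:=\{\|w\|_\infty\le N^{-1/4}\}$ has $\sigma_M(B)\to1$. Thus, with probability tending to one, $B$ carries at least half of the partition function. Both the full and the restricted free energy concentrate by \eqref{eq:max}. So restricting to $B$ changes $\Psi_M$ by $o(1)$.

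For $w\in B$, set the first $k$ coordinates of $w$ to zero and normalise. This moves $w$ by at most $2\sqrt kN^{-1/4}$, so it costs $o(1)$ by \eqref{eq:move}. For large $N$, the image of $\sigma_M|_B$ is dominated by the restriction of $\sigma_{M-k}$ to $\{\|w\|_\infty\le2N^{-1/4}\}$. For the latter measure, \eqref{eq:lind} allows us to give the remaining $M-k$ Gaussian columns the law $P$, at a cost $o(1)$. Removing the restriction, we obtain
\[
\Psi_M(v,P)\le\frac1NE\log Z(\Xi,\pi_{v,M-k})+o(1)\,.
\]
Finally, restrict the integral in \eqref{eq:slice} to the ball of radius $1/N$ around $v$ and use \eqref{eq:move}. This gives \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
Since $\cE_M(0,P)=F_N(u,\gamma)$, \eqref{eq:A} follows from \eqref{eq:low}.

Let $\|v\|_\infty\le\eta$. Make the first $k$ columns Gaussian by \eqref{eq:lind}, and then apply Lemma \ref{lem:rot} in dimension $M$. This gives
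\[
\Psi_{M-k}(v,P)\le\Psi_{M-k}(v,\gamma)+C_0u^{3/2}\eta|v|^2\le F_N(u,\gamma)+\frac\lambda2|v|^2\,.
\]
As $\log(1-|v|^2)\le-|v|^2$, we get $\cE_{M-k}(v,P)\le F_N(u,\gamma)$. Insert this in \eqref{eq:up}, let $N\to\infty$ and then $k\to\infty$. This proves \eqref{eq:B}.

We turn to \eqref{eq:C}. In the model defining $\Psi_{M-k}(v,P_h)$, write the first $k$ columns as $e^{-h/2}\Xi_k+\sqrt{1-e^{-h}}\,\mathbf G_k$, where $\Xi_k$ has entries of law $P$ and $\mathbf G_k$ is Gaussian. Let $\mathbf G$ be the $N\times M$ Gaussian matrix formed by $\mathbf G_k$ and the other columns. The field acting on the visible units is $\sqrt u$ times
\[
\Xi_kv'+\mathbf Gy\,,\qquad v':=e^{-h/2}v\,,\qquad y:=\big(\sqrt{1-e^{-h}}\,v,\ \sqrt{1-|v|^2}\,w\big)\,.
\]
Note that $|y|^2=1-|v'|^2$ for every $w$. Lemma \ref{lem:rot}, applied conditionally on $\Xi_k$, therefore yields
\[
\Psi_{M-k}(v,P_h)\le\Psi_M(v',P)\,.
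\]
On the other hand, $\log(1-|v|^2)\le\log(1-|v'|^2)-(1-e^{-h})|v|^2$. Hence for $\|v\|_\infty>\eta$
\[
\cE_{M-k}(v,P_h)\le\cE_M(v',P)-\frac\lambda2\eta^2(1-e^{-h})\,.
\]
Use \eqref{eq:up} for $P_h$ and \eqref{eq:low} for $P$, and let $N\to\infty$ and then $k\to\infty$.
\end{proof}

\section{Legendre inequivalence of priors}\label{sec:legendre}

We first show how monotonicity in $t$ produces corners in the other variable.

\begin{lemma}\label{lem:corner}
Let $I$ be a compact interval. Let $D:I\times[0,\infty)\to[0,\infty)$ be continuous and $L$-Lipschitz in its first variable. Suppose that for some $c>0$
\begin{equation}\label{eq:ext}
D(u,t+h)\le\big(D(u,t)-ch\big)_+\qquad\text{for all }u\in I,\ t,h\ge0\,.
\end{equation}
Then $\tau(u):=\min\{t:D(u,t)=0\}$ is finite and $L/c$-Lipschitz. We have $D(u,t)=0$ for $t\ge\tau(u)$, and $D(u,t)\ge c(\tau(u)-t)$ for all $t$. For almost every $t>0$ the set $\tau^{-1}(t)$ is a finite subset of the interior of $I$, and near each of its points $D(\cdot,t)$ vanishes on one side and grows at least linearly on the other.
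\end{lemma}

\begin{proof}
By \eqref{eq:ext}, $\tau(u)\le D(u,0)/c$ and $D(u,t)=0$ for $t\ge\tau(u)$. If $t<t'<\tau(u)$, then $0<D(u,t')\le D(u,t)-c(t'-t)$. Letting $t'\uparrow\tau(u)$ gives the lower bound on $D$. Consequently
\[
c(\tau(u)-\tau(u'))\le D(u,\tau(u'))-D(u',\tau(u'))\le L|u-u'|\,.
\]
Let $S$ consist of the end points of $I$ and of the points where $\tau'$ vanishes or does not exist. Since $\tau$ is Lipschitz, the Lebesgue measure of $\tau(S)$ is at most $\int_S|\tau'|=0$. For $t\notin\tau(S)$, the function $\tau$ has a non-zero derivative at every point of the compact set $\tau^{-1}(t)$. These points are isolated, hence finitely many. Near each of them $\tau-t$ is negative on one side and grows linearly on the other, which gives the claim on $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Set $D(u,t):=F(u,P_t)-F(u,\gamma)$ and
\[
u_0:=\min\Big\{U,\Big(\frac\lambda{2C_0}\Big)^{2/3}\Big\}\,,\qquad\eta:=\min\Big\{\frac12,\frac\lambda{2C_0U^{3/2}}\Big\}\,,\qquad c:=\frac{\lambda\eta^2}2\,.
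\]
By \eqref{eq:A}, $D\ge0$. By \eqref{eq:B} applied to the interval $[0,1]$, $D(u,t)=0$ for $u\le u_0$. It follows from \eqref{eq:Lip} that $D$ is continuous, and Lipschitz in $u\in[0,U]$ uniformly in $t$.

By \eqref{eq:max}, $F_N$ equals up to $o(1)$ the larger of its restrictions to $[0,\eta]$ and $(\eta,1]$. Thus \eqref{eq:B} and \eqref{eq:C} give
\[
D(u,t+h)\le\big(D(u,t)-c(1-e^{-h})\big)_+\,.
\]
Applying this $n$ times with step $h/n$ and letting $n\to\infty$, we obtain \eqref{eq:ext}. Lemma \ref{lem:corner} now provides $\tau$, which vanishes on $[0,u_0]$.

i) The statements on $F$ are contained in Lemma \ref{lem:corner}. If $t<\tau(u)$, then by \eqref{eq:B}
\[
\limsup_NF_N(u,P_t;[0,\eta])\le F(u,\gamma)<F(u,P_t)\,.
\]
If $t>\tau(u)$, apply \eqref{eq:C} to $P_{\tau(u)}$ with $h=t-\tau(u)$. For every $\eta'\in(0,1)$ we get
\[
\limsup_NF_N(u,P_t;(\eta',1])<F(u,\gamma)=F(u,P_t)\,.
\]
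In both cases \eqref{eq:max} shows that the Gibbs weight of the restricted set tends to zero in probability.

ii) Both $F(\cdot,P_t)$ and $F(\cdot,\gamma)$ are convex in $\sqrt u$. So they have one-sided derivatives, and $\partial_u^+F(u,\gamma)\ge\partial_u^-F(u,\gamma)$. By Lemma \ref{lem:corner}, for almost every $t$ we have $\partial_u^+D>\partial_u^-D$ on $\tau^{-1}(t)$. Adding the two inequalities gives the corner. No line can support $s(\cdot,P_t)$ from above at such a point, so $\hat s>s$ there.

iii) Let $u\in[u_0,U]$ and $0\le\delta\le u_0/2$. Let $p\in[0,C]$ be a subgradient of $b\mapsto F(b^2,\gamma)$ at $\sqrt u$. Then
\begin{equation}\label{eq:semi}
\begin{split}
&s(u+\delta,\gamma)+s(u-\delta,\gamma)-2s(u,\gamma)\\
&\qquad\ge p\big(\sqrt{u+\delta}+\sqrt{u-\delta}-2\sqrt u\big)+\frac\lambda2\log\Big(1-\frac{\delta^2}{u^2}\Big)\ge-C_1\delta^2\,.
\end{split}
\end{equation}
For $t\in[0,T]$ define
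\[
u(t):=\min\{u\in[u_0,U]:\tau(u)\ge t\}\,.
\]
This function is non-decreasing and $\tau(u(t))=t$. Put $h:=4\e/c$, take $t\in[0,T-h]$ and set $\delta:=u(t+h)-u(t)$. Suppose that $\delta\le u_0/2$. Then
\[
D(u(t)+\delta,t)\ge ch=4\e\,,\qquad D(u(t),t)=0\,,\qquad D(u(t)-\delta,t)\ge0\,.
\]
Since $s(\cdot,P_t)=s(\cdot,\gamma)+D(\cdot,t)$, \eqref{eq:semi} yields
\[
\Gamma(P_t)\ge\frac{s(u(t)+\delta,P_t)+s(u(t)-\delta,P_t)}2-s(u(t),P_t)\ge2\e-\frac{C_1\delta^2}2\,.
\]
Therefore $\Gamma(P_t)\le\e$ forces
\[
u(t+h)-u(t)\ge\min\big\{u_0/2,\sqrt{2\e/C_1}\big\}\ge c_1\sqrt\e\,.
\]
If such times are at mutual distance at least $h$, the intervals $(u(t),u(t+h))$ are disjoint. So there are at most $U/(c_1\sqrt\e)$ of them. Take a maximal family. The intervals $[t-h,t+h]$ around its points, together with $[T-h,T]$, cover $\{t\in[0,T):\Gamma(P_t)\le\e\}$. Subdividing them into intervals of length $\e$ concludes the proof.
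\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounded}]
For each $U$, Theorem \ref{th:main} iii) shows that $\{t<T:\Gamma(P_t)=0\}$ has upper box dimension at most $1/2$. The union over integer $U$ gives i).

We have $\Gamma(P)>0$ exactly when $s(\cdot,P)$ violates a three-point concavity inequality. By \eqref{eq:Lip} this is an open condition, for any prior satisfying {\bf H)}. If $P$ retrieves, so does $P_t$ for small $t$. By i), $\Gamma(P_t)>0$ for arbitrarily small $t$, and $P_t\to P$. This proves ii).

If $\Gamma\equiv0$, no law retrieves by ii), and then $F(\cdot,P)=F(\cdot,\gamma)$ by \eqref{eq:A}. The converse in iii) is immediate.
\end{proof}

We now pass to the Gaussian hidden layer. The next lemma is the slicing argument of \cite{GT}.

\begin{lemma}\label{lem:laplace}
For a bounded prior, $G_N(\theta,P)\to G(\theta,P)$. The supremum in \eqref{eq:forward} can be restricted to $u\le C(\theta+\theta^2)$, and $G$ is convex and $C$-Lipschitz in $\theta$, with $C$ independent of $P$.
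\end{lemma}

\begin{proof}
Let $Z_N(u)$ be the partition function in \eqref{eq:F}. The Hopfield partition function is the integral of $Z_N(u)$ against the law of $\theta\chi^2_M/N$. This law has large deviation rate $J_\theta$ at speed $N$. The function $N^{-1}\log Z_N(u)$ is non-decreasing and lies between $0$ and $L\sqrt u\,\|\Xi\|/\sqrt N$. By \eqref{eq:max} it converges in probability to $F(u,P)$, locally uniformly by monotonicity. The Laplace method then gives convergence in probability of the Hopfield free energy to $G$.

That free energy is convex in $\theta$ and vanishes at $0$. Its derivative lies between $0$ and $L^2\|\Xi\|^2/2N$. This gives convergence of the means, convexity and the Lipschitz bound. Finally $G\ge0$, while $F(u,P)\le C\sqrt u$ and $J_\theta(u)\ge u/4\theta-C$. So only $u\le C(\theta+\theta^2)$ contributes to the supremum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hop}]
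i) Fix an integer $\Theta\ge1$ and take $U=C(\Theta+\Theta^2)$ as in Lemma \ref{lem:laplace}. In the proof of Theorem \ref{th:main} we showed that for $u\le U$
\[
F(u,\gamma)\le F(u,P_{t+h})\le\max\{F(u,\gamma),\,F(u,P_t)-ch\}\,.
\]
Subtract $J_\theta(u)$ and take the supremum over $u\le U$. We find that $G(\theta,P_t)-G(\theta,\gamma)$ is non-negative and satisfies \eqref{eq:ext} for $\theta\in[0,\Theta]$. The other hypotheses of Lemma \ref{lem:corner} follow from Lemma \ref{lem:laplace} and \eqref{eq:Lip}. The boundary of the retrieval phase in $(0,\Theta)$ lies in the level set at height $t$ of the function $\tau$ given by that lemma. Since $G(\cdot,\gamma)$ is convex, for almost every $t$ the derivative of $G(\cdot,P_t)$ jumps at each of these finitely many points. Now let $\Theta\to\infty$.

ii) Let $\mathbf G$ be an $N\times M$ standard Gaussian matrix. The Chevet--Gordon inequality \cite{Gor,Sto} gives
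\[
E\max_{x\in\{-1,1\}^N}|\mathbf G^Tx|\le N\sqrt{2/\pi}+\sqrt{NM}\,.
\]
This maximum has variance at most $N$ by the Gaussian Poincar\'e inequality. Hence
\[
G(\theta,\gamma)\le\frac\theta2\Big(\sqrt{2/\pi}+\sqrt\lambda\Big)^2\,.
\]
For weights of law $P_t$ keep only the configuration $x_i=\operatorname{sign}\xi_{i1}$, with $\operatorname{sign}0=1$. It is independent of the other $M-1$ columns, each of which contributes $N$ to $E|\Xi^Tx|^2$. Therefore
\[
G(\theta,P_t)\ge\frac\theta2\Big(\Big(\int|\xi|\,P_t(d\xi)\Big)^2+\lambda\Big)-\log2\,.
\]
Under \eqref{eq:cond} we thus have $G(\theta,P_t)>G(\theta,\gamma)$ for large $\theta$. For small $\theta$ the two coincide, because by Lemma \ref{lem:laplace} only $u\le u_0$ contributes to \eqref{eq:forward}. So the boundary is not empty. By \eqref{eq:forward} the law $P_t$ retrieves, and Corollary \ref{cor:bounded} i) gives $\Gamma(P_t)>0$ for almost every such $t$.

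For binary weights and $t=0$, \eqref{eq:cond} reads $\lambda<(\pi-2)^2/8\pi$. It persists for small $t$ by continuity.
\end{proof}

It remains to show that every non-Gaussian product prior retrieves for suitable weights.

\begin{proof}[Proof of Theorem \ref{th:rigid}]
There is an absolute $\kappa$ such that $\cP_\kappa$ contains all centred laws with unit variance and $dP/d\gamma\le2$. Fix $u=U=a/3\kappa$.

\emph{Step 1: a criterion for retrieval.} Let $P\in\cP_\kappa$, and let $\xi,g\in\R^N$ have i.i.d.\ coordinates of laws $P$ and $\gamma$. We claim that $P$ retrieves at $u$ for all small $\lambda$, provided that
\begin{equation}\label{eq:crit}
\Delta:=\liminf_N\frac1N\Big(E\Lambda_N(\sqrt u\,\xi)-E\Lambda_N(\sqrt u\,g)\Big)>0\,.
\end{equation}
For $\lambda\le1$ the unit sphere of $\R^M$ has a $\lambda$-net of at most $(3/\lambda)^M$ points. In particular, a cap of radius $\lambda$ has measure at least $(\lambda/3)^M$. Restricting $\omega$ to the cap around the first basis vector and using \eqref{eq:move}, we get
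\[
F_N(u,P)\ge\frac1NE\Lambda_N(\sqrt u\,\xi)-C\lambda\log(3/\lambda)-o(1)\,.
\]
For Gaussian weights, move every $\omega$ to the net. Apply \eqref{eq:max} to the Dirac masses at its points, with $\vartheta=\sqrt\lambda$. This gives
\[
F_N(u,\gamma)\le\frac1NE\Lambda_N(\sqrt u\,g)+C\sqrt\lambda\log(3/\lambda)+o(1)\,.
\]
Here $C$ does not depend on $\lambda\le1$, so the claim follows.

\emph{Step 2: a lower bound on $\Delta$.} For $b\ge0$ and $y\in\R$ set
\[
\ell_b(y):=\log\int e^{\sqrt u\,yx-bx^2}\nu(dx)\,,\qquad\nu_{b,y}(dx):=e^{\sqrt u\,yx-bx^2-\ell_b(y)}\nu(dx)\,,
\]
and let $q_b(y)$ be the second moment of $\nu_{b,y}$. Since $\nu$ is sub-Gaussian, $\ell_b$ and $q_b$ grow at most quadratically in $y$. Moreover $q_b(y)$ is continuous and non-increasing in $b$. So $b\mapsto V'(\int q_b\,d\gamma)$ is continuous, non-negative and non-increasing, and it has a fixed point. From now on $b$ is this fixed point.

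Put $q_P:=\int q_b\,dP$ and $\tilde V(q):=V(q)-bq$. The convex function $\tilde V$ satisfies $\tilde V'(q_\gamma)=0$, so it is minimal at $q_\gamma$. For $y\in\R^N$,
\[
\Lambda_N(\sqrt u\,y)=\sum_i\ell_b(y_i)+\log\int e^{-N\tilde V(|x|^2/N)}\prod_i\nu_{b,y_i}(dx_i)+c_N\,,
\]
where $c_N$ does not depend on $y$. The middle term is always at most $-N\tilde V(q_\gamma)$.

If $y=\xi$, then under the joint law of $(y,x)$ the $x_i^2$ are i.i.d.\ with mean $q_P$. By the law of large numbers, the middle term is then at least $-N(\tilde V(q_P)+o(1))$ with probability tending to one. By \eqref{eq:max}, the resulting lower bound on $N^{-1}\Lambda_N(\sqrt u\,\xi)$ holds also for its mean. Hence
\begin{equation}\label{eq:Delta}
\Delta\ge\int\ell_b\,d(P-\gamma)-\big(\tilde V(q_P)-\tilde V(q_\gamma)\big)\,.
\end{equation}

\emph{Step 3: choice of the weights.} The function $\ell_b$ is not a polynomial. Indeed, by its growth it would have degree at most two. Then $e^{-bx^2}\nu(dx)$ would be a multiple of a Gaussian law or of a point mass, and so would $\nu$.

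By the Hahn--Banach theorem in $L^1(\gamma)$ there is therefore $f$ with $|f|\le1$ and
\[
\int y^jf\,d\gamma=0\quad(0\le j\le n)\,,\qquad\int\ell_bf\,d\gamma>0\,.
\]
Take $P:=(1+\e f)\gamma$ with $0<\e\le\delta$. Then $q_P-q_\gamma=O(\e)$, so the bracket in \eqref{eq:Delta} is $o(\e)$. Thus $\Delta>0$ for $\e$ small. By Step 1, $P$ retrieves at $u$ for every $\lambda$ below some $\lambda_0>0$.

At each such load, Theorem \ref{th:main} iii) gives $t$ with $\Gamma(P_t)>0$. The law $P_t$ has the same first $n$ moments as $\gamma$. Its density is
\[
\frac{dP_t}{d\gamma}(y)=1+\e\int f\big(e^{-t/2}y+\sqrt{1-e^{-t}}\,y'\big)\gamma(dy')\in[1-\delta,1+\delta]\,.
\]
This proves i). The set $\{\Gamma>0\}$ is open and the finitely supported laws are dense in $\cP$, which gives ii).

\emph{Step 4: the Gaussian case.} This direction is due to \cite{GT}. Let $F_\sigma(u)$ be the limit free energy when $\mu_N$ is uniform on the sphere of radius $\sqrt N$. By \cite[Theorem 2.2]{GT} (see also \cite{BL}) it exists almost surely and does not depend on $P$. After rescaling the two multipliers in the formula given there, that theorem expresses
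\[
S(q,u):=F_\sigma(qu)+\frac12\log q+\frac\lambda2\log u
\]
as an infimum of affine functions of $(q,u)$. So $S$ is jointly concave.

Let $\nu$ be centred Gaussian with variance $\varsigma^2$. The Laplace method in $q=|x|^2/N$, as in Lemma \ref{lem:laplace}, gives
\[
s(u,P)=\sup_{q>0}\Big(S(q,u)-\frac q{2\varsigma^2}-V(q)\Big)+\text{const}\,.
\]
A partial supremum of a jointly concave function is concave. Hence $\Gamma(P)=0$ for all $P$ and all $\lambda$.
\end{proof}

\end{document}
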